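\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}

\title[The price of degeneracy]{The price of degeneracy in Gomory's product inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Distance-sparsity transference for corner polyhedra rests on Gomory's product inequality. We ask how much of this inequality survives when the nonnegativity of a basic variable is restored. The known estimates lose a factor that grows with the support of the vertex. We prove that one restored constraint costs a factor of at most $4$ in every dimension, and that it can cost nearly $2$. For positive knapsacks it costs nothing: every vertex $z^*$ of the integer hull of $\{x\in\R^n_{\ge0}:a^\top x=b\}$, $a\in\Z^n_{>0}$, satisfies
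\[
\prod_{j=1}^n(z_j^*+1)\le\max_i\,a_i(z_i^*+1),
\]
and therefore has at most $1+\log_2\|a\|_\infty$ nonzero entries. Both bounds are attained. For $d$ restored constraints we bound the loss in terms of $d$ and the number of directions of their columns, and show that it can be nearly $2^d$.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

This paper shows that the distance-sparsity transference of Aliev, Celaya, Henk and Williams \cite{ACHW} keeps its full strength, up to an absolute constant, at a vertex with one degenerate constraint. It also shows that the transference holds with no loss at every vertex of the integer hull of a positive knapsack.

The source of the transference is an inequality of Gomory \cite{Gomory}, which bounds the product of the numbers $z_j^*+1$ at a vertex $z^*$ of a corner polyhedron. It was extended to degenerate vertices in \cite{ACHW}, at the cost of an additional factor. Related bounds for integer hulls were later obtained by Aliev, Celaya and Henk \cite{ACH} and by Aliev, Averkov, Jones and Oertel \cite{AAJO}. They complement the bounds on the support of vertices in \cite{ES,Support,BJK}.

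We use the following notation. Let $A\in\Z^{m\times n}$ have rank $m<n$ and columns $A_1,\dots,A_n$, let $b\in\Z^m$, and put $P(A,b)=\{x\in\R^n_{\ge0}:Ax=b\}$. For a set of indices $\tau$ we write $\bar\tau$ for its complement, and $A_\tau$, $x_\tau$ for the columns and entries that it selects. A \emph{basis} is a set $\gamma$ for which $A_\gamma$ is square and nonsingular. The largest absolute value and the greatest common divisor of the $m\times m$ minors are denoted by $\Sigma(A)$ and $\gcd(A)$, and
\[
\Delta_\gamma=\frac{|\det A_\gamma|}{\gcd(A)}.
\]
The number of nonzero entries of $x$ is $\|x\|_0$, and $\log$ is the binary logarithm.

Suppose that $A_\tau$ has linearly independent columns, and let $d=m-|\tau|$. The polyhedron
\[
C_\tau(A,b)=\conv\{x\in\Z^n:Ax=b,\ x_{\bar\tau}\ge0\}
\]
is a corner polyhedron when $d=0$. In general it is the integer hull of a corner relaxation in which $d$ nonnegativity constraints have been restored. Two cases are of particular interest. If $\tau$ is the support of a vertex of $P(A,b)$, then $d$ measures the degeneracy of that vertex. If $\tau=\emptyset$, then $C_\tau(A,b)$ is the integer hull of $P(A,b)$.

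For a vertex $z^*$ of $C_\tau(A,b)$ define
\[
\kappa(z^*)=\min_{\gamma\supseteq\tau}\ \frac1{\Delta_\gamma}\prod_{j\in\bar\gamma}(z_j^*+1),
\]
where $\gamma$ runs over bases. Gomory's inequality says that $\kappa(z^*)\le1$ if $d=0$. For $d\ge1$, the bound obtained in \cite[Section 4]{ACHW} is $r^d$, where $r=\|z^*_{\bar\gamma}\|_0$ for a suitable basis. For integer hulls with $m$ fixed, \cite[Theorem 3]{AAJO} gives a bound of order $\|z^*\|_0^{m/2}$. Thus even for $d=1$ the known bounds grow with the support. Does $\kappa(z^*)$ itself grow? Our first result shows that it does not.

Choose $U\in\Z^{d\times m}$ of rank $d$ with $UA_\tau=0$, and put $g_i=UA_i\in\Z^d$. These vectors are the columns that remain after the free variables $x_\tau$ have been eliminated.

\begin{thm}\label{thm:one}
Let $d=1$ and let $z^*$ be a vertex of $C_\tau(A,b)$. Then $\kappa(z^*)\le4$. If no two of the integers $g_i$ have opposite signs, then $\kappa(z^*)\le1$.
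\end{thm}

\begin{cor}\label{cor:transference}
Let $x^*$ be a vertex of $P(A,b)$ whose support $\tau$ has size $m-1$, and let $z^*$ be a vertex of $C_\tau(A,b)$. There is a basis $\gamma\supseteq\tau$ such that, with $r=\|z^*_{\bar\gamma}\|_0$,
\begin{equation}\label{eq:transference}
\|x^*-z^*\|_\infty\,\frac{2^r}{r}\le4\,\frac{\Sigma(A)}{\gcd(A)}\qquad\text{if } r\ge2.
\end{equation}
\end{cor}

In \cite[Theorem 2]{ACHW} the factor $r$ stands in place of $4$. For each $r\ge2$ the bound \eqref{eq:transference} is optimal up to this constant. To see this, add to the examples of \cite[Theorem 5]{ACHW} a new variable and an equation that sets it to zero.

For general $d$ we obtain a bound in which the size of the support is replaced by a number of directions.

\begin{thm}\label{thm:rays}
Let $d\ge1$, and let $p$ be the number of distinct rays spanned by the nonzero vectors $g_i$. Every vertex $z^*$ of $C_\tau(A,b)$ satisfies
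\[
\kappa(z^*)\le\frac{p^p}{d^d(p-d)^{p-d}}\binom pd^{1/2}\le\Big(\frac{ep}{d}\Big)^{3d/2},
\]
where $0^0=1$. In particular, $\kappa(z^*)\le1$ if $p=d$.
\end{thm}

The number of columns on each ray and their lengths are unrestricted. For instance, if every $g_i$ is a multiple of a vector in $\{0,\pm1\}^d$, the bound depends on $d$ alone. We do not know whether $\kappa(z^*)$ is bounded in terms of $d$ alone for all matrices when $d\ge2$.

Degeneracy does have a price, and the price is at least exponential in $d$.

\begin{thm}\label{thm:lower}
For every $d\ge1$ and $\epsilon>0$ there are $A$, $b$, a vertex of $P(A,b)$ whose support $\tau$ has size $m-d$, and a vertex $z^*$ of $C_\tau(A,b)$ such that $\kappa(z^*)>2^d-\epsilon$.
\end{thm}

Hence the best constant in the first part of Theorem \ref{thm:one} lies between $2$ and $4$.

\subsection{Vertices of knapsack integer hulls}

Now let $m=1$. We write $A=a^\top$ and assume that the entries of $a\in\Z^n$, $n\ge2$, have greatest common divisor one.

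\begin{thm}\label{thm:knapsack}
Let $z^*$ be a vertex of the integer hull of $P(a^\top,b)$.
\begin{enumerate}
\item[(i)] With $M_\pm=\max\{0,\pm a_1(z_1^*+1),\dots,\pm a_n(z_n^*+1)\}$, we have
\[
\prod_{j=1}^n(z_j^*+1)\le\big(\sqrt{M_+}+\sqrt{M_-}\big)^2
\qquad\text{and}\qquad \|z^*\|_0\le3+\log\|a\|_\infty .
\]
\item[(ii)] Suppose that $a\in\Z^n_{>0}$, and let $i$ maximize $a_i(z_i^*+1)$. Then
\begin{equation}\label{eq:knapsack}
\prod_{j\ne i}(z_j^*+1)\le a_i\qquad\text{and}\qquad\|z^*\|_0\le1+\log\|a\|_\infty .
\end{equation}
If $r\ge2$ of the entries $z_j^*$, $j\ne i$, are nonzero, then the vertex $x^*=(b/a_i)e_i$ of the knapsack polytope satisfies
\begin{equation}\label{eq:knapsack-distance}
\|x^*-z^*\|_\infty\,\frac{2^r}{r}\le\|a\|_\infty .
\end{equation}
\end{enumerate}
\end{thm}

The first bound in \eqref{eq:knapsack} is attained at every prescribed $z^*\in\Z^n_{\ge0}$. Indeed, take $a_i=\prod_{j<i}(z_j^*+1)$ and $b=a^\top z^*$. Then $z^*$ maximizes $(x_n,\dots,x_1)$ lexicographically among the feasible integer points, so it is a vertex. For $z^*=\one$, the all-ones vector, the second bound is attained as well.

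Theorem 3 of \cite{ACHW} gives transference at certain vertices of the integer hull, which are also vertices of corner polyhedra. Theorem \ref{thm:knapsack} applies to all vertices. For these, \cite[Theorem 3]{AAJO} bounds $\prod_j(z_j^*+1)$ by the Euclidean norm of the vector $(a_i(z_i^*+1))_i$, and \eqref{eq:knapsack} replaces it by the maximum norm. Likewise, \cite{Support}, applied on the support of $z^*$, gives
\[
\|z^*\|_0\le\log\|a\|_\infty+\tfrac12\log\log\|a\|_\infty+O(1).
\]
Theorem \ref{thm:knapsack} removes the second term, whatever the signs of the coefficients.

These earlier estimates use only that a vertex is \emph{irreducible}, that is, not the midpoint of two other feasible integer points. This property is too weak for our purpose. The point $\one$ is irreducible exactly when $a_1,\dots,a_n$ have distinct subset sums, so $a=(3,5,6,7)^\top$ already violates \eqref{eq:knapsack}. Erd\H os conjectured that distinct subset sums force $\|a\|_\infty\ge c\,2^n$ for some $c>0$. This has recently been disproved, and a construction of Alexeev achieves $\|a\|_\infty=O(2^n/n^{1/3})$; see the account in \cite[Section 1.2]{Chakraborty}. So for irreducible points Theorem \ref{thm:one} fails with every constant. In contrast, \eqref{eq:knapsack} gives $\|a\|_\infty\ge2^{n-1}$ whenever $\one$ is a vertex.

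\subsection{Matrix polynomials of small degree}

Gomory's pigeonhole argument can be phrased in terms of the rank-one matrix $(x^{v+v'})$, with rows and columns indexed by the integer points of the box $[0,z]$. Its coefficient at the monomial $x^z$ has rank $\prod_j(z_j+1)$. Its degree, however, is twice that of $x^z$, which is too large to respect an additional constraint. Our main tool achieves the same ratio of ranks with little excess degree.

\begin{thm}\label{thm:matrix}
For every $\alpha\in\Z^n_{>0}$ there are an integer $\rho\ge1$ and a matrix $\Phi(x)=\sum_v\Phi_vx^v$ with entries in $\C[x_1,\dots,x_n]$ such that
\begin{enumerate}
\item[(i)] $\rank\Phi(x)\le\rho$ for all $x\in\C^n$;
\item[(ii)] $\rank\Phi_{\alpha-\one}=\rho\,\alpha_1\cdots\alpha_n$;
\item[(iii)] all entries have total degree at most $\sum_i(\alpha_i-1)+\|\alpha\|_\infty+1$.
\end{enumerate}
\end{thm}

The matrix comes from a vector bundle, as in the flattenings of Landsberg and Ottaviani \cite{LO}. When all $\alpha_i$ are equal, one can use the Ulrich bundles of Eisenbud and Schreyer \cite{EisSch}; compare the Young flattenings of monomials studied by Oeding \cite{Oeding}. The difficulty lies in unequal $\alpha_i$. We treat them by covering projective space with a power of an elliptic curve, and by controlling restrictions to hypersurfaces through polynomials with well separated real roots. These two ideas were suggested by the work of Li on stability conditions \cite{Li1,Li2}, although none of its results is needed here. The passage from Theorem \ref{thm:matrix} to lattices is a triangular rank argument of the kind used for Sperner capacity \cite{Blokhuis}.

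\section{Separated roots and quadratic forms}

We first produce the polynomials that will be needed.

\begin{lemma}\label{lem:roots}
Fix $\eta_1,\dots,\eta_s\in(0,1)$ and $\epsilon>0$. For all large $N$, the polynomial
\[
R(t)=\Res_{\zeta=0}\frac{e^{t\zeta}}{(e^\zeta-1)^N\prod_{h=1}^s(e^{\eta_h\zeta}-1)}
\]
has only real roots $t_1<\dots<t_{N+s-1}$. With $t_0=0$, they satisfy $t_j-t_{j-1}\ge1-\epsilon$ for all $j$.
\end{lemma}

\begin{proof}
The degree of $R$ is $N+s-1$. Put $S=N+\sum_h\eta_h$ and let $0<t<S$. In the strip $|\im\zeta|\le\pi$, the function under the residue sign has its only pole at $0$, and it decays exponentially at both ends. Hence $R(t)$ is $-1/\pi$ times the imaginary part of its integral over $\R+\mathrm i\pi$. Substituting $\zeta=x+\mathrm i\pi$ and $y=e^x/(1+e^x)$, we get
\begin{equation}\label{eq:beta}
R(t)=\pm\frac1\pi\im\Big(e^{\mathrm i\pi t}\int_0^1G(y)\,y^{t-1}(1-y)^{S-t-1}\,dy\Big),
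\qquad
G(y)=\prod_{h=1}^s\frac{(1+e^x)^{\eta_h}}{1-e^{\eta_h(x+\mathrm i\pi)}}.
\end{equation}
The $h$-th factor of $G$ lies in the upper half-plane. It tends to $1$ as $y\to0$ and to $e^{\mathrm i\pi(1-\eta_h)}$ as $y\to1$. So $G$ extends to a continuous function without zeros on $[0,1]$, independent of $N$. It has a continuous argument $\phi$ with $\phi(0)=0$ and $\phi(1)=\pi\sum_h(1-\eta_h)$.

Up to a positive factor, the integral in \eqref{eq:beta} is the expectation of $G$ under a beta distribution with mean $t/S$ and variance at most $1/(4S)$. This expectation equals $G(t/S)+o(1)$ as $N\to\infty$, uniformly in $t$. For large $N$ the roots of $R$ in $(0,S)$ are therefore the zeros of $\sin\psi(t)$, where $\psi$ is continuous and
\begin{equation}\label{eq:phase}
\psi(t)=\pi t+\phi(t/S)+o(1)
\end{equation}
uniformly. Near the two ends of $(0,S)$ the function $\psi$ is close to $0$ and to $\pi(N+s)$. Thus there are $t_1<\dots<t_{N+s-1}$ with $\psi(t_j)=j\pi$, and these are all the roots of $R$.

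Finally, suppose that $t_j-t_{j-1}\le1$. Then \eqref{eq:phase} and the uniform continuity of $\phi$ give $t_j-t_{j-1}=1+o(1)$, uniformly in $j\ge1$.
\end{proof}

Let $H$ and $T$ be quadratic forms on a real vector space, with $H$ positive definite. The \emph{eigenvalues} of $T$ are taken in an $H$-orthonormal basis. Given a real-rooted polynomial $f$ whose degree is the dimension of the space, we say that $T$ \emph{dominates} $f$ if, for each $i$, the $i$-th smallest eigenvalue of $T$ is strictly larger than the $i$-th smallest root of $f$. On subspaces we use the restriction of $H$. In dimension zero the condition is vacuous.

\begin{lemma}\label{lem:squares}
Let $\beta>0$, and let $f$ and $g$ be monic real-rooted polynomials of degrees $j\ge1$ and $j-1$ with
\[
f(t+\beta)-f(t)=j\beta\,g(t).
\]
Assume that consecutive roots of $f$ differ by at least $\beta$. Let $H$ and $T$ be rational quadratic forms on $\R^j$ such that $H$ is positive definite and $T$ dominates $f$. Then there are primitive integer linear forms $\ell_1,\dots,\ell_s$ and positive rationals $c_1,\dots,c_s$ such that $H=\sum_ec_e\ell_e^2$ and, for every $e$, the restriction of
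\[
T_e=T-\beta\sum_{e'<e}c_{e'}\ell_{e'}^2
\]
to $\ker\ell_e$ dominates $g$.
\end{lemma}

\begin{proof}
We first find real forms and coefficients. Let $\lambda_1<\dots<\lambda_j$ be the roots of $f$. In a suitable basis, $H=I$ and $T\succeq\diag(\lambda_i)+3\epsilon I$ for some $\epsilon>0$. Replace $\lambda_i$ by $\lambda_i+i\delta$, and change $f$ and $g$ accordingly. For small $\delta>0$ the roots of both polynomials move by less than $\epsilon$. We may therefore assume that the gaps between the $\lambda_i$ exceed $\beta$ and that $T\succeq\diag(\lambda_i)+2\epsilon I$, provided that we obtain domination with a margin larger than $\epsilon$. The argument below shows that the new $g$ is again real-rooted.

For $\theta\in[0,1]$ put $f_\theta(t)=(1-\theta)f(t)+\theta f(t+\beta)$. The signs at the endpoints show that $f_\theta$ has a root $\lambda_i(\theta)$ in each of the disjoint intervals $[\lambda_i-\beta,\lambda_i]$. These roots are simple, hence smooth in $\theta$. Since $f_0$ and $f_1$ have no common root, each function $\lambda_i(\theta)$ is injective, so it decreases from $\lambda_i$ to $\lambda_i-\beta$. Differentiating $f_\theta(t)=\prod_i(t-\lambda_i(\theta))$ in $\theta$ gives
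\begin{equation}\label{eq:compression}
g(t)=\sum_{i=1}^jv_i^2\prod_{h\ne i}(t-\lambda_h(\theta)),\qquad
v_i=\pm\Big(\frac{-\lambda_i'(\theta)}{j\beta}\Big)^{1/2}.
\end{equation}
The leading coefficients show that $v$ is a unit vector. With $M(\theta)=\diag(\lambda_i(\theta))$, the sum in \eqref{eq:compression} equals $v^\top\operatorname{adj}(tI-M(\theta))\,v$. So for every choice of signs, $g$ is the characteristic polynomial of the form $M(\theta)$ restricted to $v^\perp$.

Let $K$ be large. For $\theta=0,1/K,\dots,(K-1)/K$ in turn, list the $2^j$ forms $x\mapsto v^\top x$ from \eqref{eq:compression}, each with coefficient $j/(2^jK)$. The weighted squares belonging to one value of $\theta$ add up to $-M'(\theta)/(K\beta)$. Hence the sum of all weighted squares is $I+O(1/K)$, and for a form listed at time $\theta$ we have
\[
T_e\succeq M(\theta)+(2\epsilon-O(1/K))I.
\]

We make two small corrections. First, replace the first form by finitely many forms within distance $1/K$ of it, whose squares span the space of quadratic forms, and divide its coefficient equally among them. Second, apply to all forms one linear map $I+O(1/K)$, so that the weighted squares add up to exactly $I$. After this, the eigenvalues of $T_e$ on $\ker\ell_e$ exceed the corresponding roots of $g$ by at least $2\epsilon-o(1)$, uniformly in $e$. For large $K$ we have a real solution.

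Now approximate the $\ell_e$ by forms that are rational in the original coordinates. Since the squares $\ell_e^2$ span, the linear system $\sum_ec_e\ell_e^2=H$ still has a solution close to the original coefficients, and this solution can be taken rational. Positivity and domination are open conditions, so they persist. Rescaling makes the forms integral and primitive.
\end{proof}

\section{Proof of Theorem \ref{thm:matrix}}

\subsection{A rank estimate}

\begin{lemma}\label{lem:rank}
Let $F(t)=\sum_vF_vt^v$ be a matrix over $\C[t_1,\dots,t_k]$ that has rank at most $\rho$ at every point, and let $e_1,\dots,e_k$ be positive integers. Then the block matrix $(F_{v-v'})$, indexed by the integer points $v,v'\in\prod_i[0,e_i)$, has rank at most $\rho\,e_1\cdots e_k$.
\end{lemma}

\begin{proof}
Let $F$ act on vectors with entries in $\C[t]/(t_1^{e_1}-\epsilon,\dots,t_k^{e_k}-\epsilon)$. In the monomial basis, the matrix of this $\C$-linear map depends continuously on $\epsilon$ and equals $(F_{v-v'})$ at $\epsilon=0$. For $\epsilon\ne0$ the algebra consists of the functions on $e_1\cdots e_k$ points, so the map has rank at most $\rho\,e_1\cdots e_k$. Rank cannot increase in the limit.
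\end{proof}

\subsection{Interpolation on powers of an elliptic curve}

Let $\mathbb E=\C/(\Z+\mathrm i\Z)$ and $Y=\mathbb E^j$. A primitive integer linear form $\ell$ defines a homomorphism $Y\to\mathbb E$, whose kernel $D_\ell$ is a divisor isomorphic to $\mathbb E^{j-1}$. By the Appell--Humbert theorem, each rational quadratic form on $\R^j$, extended to a Hermitian form on $\C^j$, defines a class in $\operatorname{NS}(Y)\otimes\Q$. We use the following standard facts; see \cite{Mumford}.
\begin{itemize}
\item The class of $D_\ell$ is $\ell^2$. Classes are invariant under translation, and restricting a class to $D_\ell$ means restricting the form to $\ker\ell$.
\item A line bundle whose class is positive definite is ample and has $H^1=0$. The third and higher powers of an ample line bundle are very ample.
\item Two ample line bundles with the same class are translates of each other.
\item The canonical bundle of $Y$ is trivial.
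\end{itemize}

Let $\beta_1,\dots,\beta_k$ be positive integers. We call a sequence of monic polynomials $f_0,\dots,f_k$, with $\deg f_j=j$, a \emph{chain} if for $1\le j\le k$
\begin{equation}\label{eq:chain}
f_j(t+\beta_j)-f_j(t)=j\beta_jf_{j-1}(t),
\end{equation}
all roots of $f_j$ are real and at least $\beta_j$, and consecutive roots differ by at least $\beta_j$.

\begin{prop}\label{prop:interpolation}
Let $f_0,\dots,f_k$ be a chain and let $0\le j\le k$. Let $H$ and $T$ be rational quadratic forms on $\R^j$ such that $H$ is positive definite and $T$ dominates $f_j$. The following holds for all sufficiently divisible $q$ and all line bundles $\cH$, $\cT$ on $Y=\mathbb E^j$ of classes $qH$, $qT$. For general sections $x_1,\dots,x_j$ of $\cH$, the scheme
\[
Z=\{x_1^{\beta_1}=\dots=x_j^{\beta_j}=0\}
\]
is finite, and the restriction map $H^0(Y,\cT)\to H^0(Z,\cT|_Z)$ is surjective.
\end{prop}

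\begin{proof}
The tuples $(x_1,\dots,x_j)$ for which $Z$ is finite form a Zariski open set. Over this set the schemes $Z$ form a finite flat family, because they are complete intersections in a smooth projective variety. Surjectivity is therefore an open condition, and it suffices to exhibit one good tuple.

We use induction on $j$, the case $j=0$ being trivial. Apply Lemma \ref{lem:squares} to $f_j$, $f_{j-1}$ and $\beta=\beta_j$. Take $q$ so divisible that, for all $e$, the number $qc_e$ is an integer, the form $qH-\ell_e^2$ is positive definite, and the induction hypothesis applies to the restrictions of $H$ and $T_e$ to $\ker\ell_e$.

The divisor $\sum_eqc_eD_{\ell_e}$ has class $qH$. Hence one of its translates, say $\sum_eqc_eD_e$, is the zero divisor of a section $x_j$ of $\cH$. Build up the divisor of $x_j^\beta$ one prime divisor at a time, first taking all copies of $D_1$, then all copies of $D_2$, and so on. This gives divisors
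\[
0=F_0<F_1<\dots<F_u=\operatorname{div}(x_j^\beta).
\]

Consider a step $F_{h+1}=F_h+D_e$. The class of $\cT(-F_{h+1})$ is $\succeq q(T-\beta H)$, which is positive definite since the roots of $f_j$ are at least $\beta$. So $H^1(Y,\cT(-F_{h+1}))=0$, and every section of $\cT(-F_h)|_{D_e}$ extends to $Y$. Moreover, $\cT(-F_h)|_{D_e}$ has class $qT_e|_{\ker\ell_e}$, because $\ell_e^2$ vanishes on $\ker\ell_e$.

Since $H^1(Y,\cH(-D_e))=0$, general sections $x_1,\dots,x_{j-1}$ of $\cH$ restrict to general sections on each $D_e$. Put $Z'=\{x_1^{\beta_1}=\dots=x_{j-1}^{\beta_{j-1}}=0\}\subseteq Y$. By induction, each $Z'\cap D_e$ is finite, and in each of the finitely many steps the map
\begin{equation}\label{eq:step}
H^0(Y,\cT(-F_h))\longrightarrow H^0\big(\cT(-F_h)|_{Z'\cap D_e}\big)
\end{equation}
is surjective. In particular, $Z=Z'\cap F_u$ is finite.

The images of the sheaves $\cT(-F_h)$ form a decreasing filtration of $\cT|_Z$ that ends with zero. Its $h$-th graded piece is a quotient of $\cT(-F_h)|_{Z'\cap D_e}$. By \eqref{eq:step}, every element of this piece comes from a global section of $\cT(-F_h)\subseteq\cT$. Hence $H^0(Y,\cT)$ maps onto $H^0(Z,\cT|_Z)$.
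\end{proof}

\subsection{Construction of the matrix}

Put $W=\|\alpha\|_\infty+1$, let $N$ be large, and set $k=N+n$. We introduce $N+1$ auxiliary variables, by taking
\[
\beta_0=\beta_1=\dots=\beta_N=W,\qquad\beta_{N+i}=\alpha_i\quad(1\le i\le n).
\]
Consider the Bernoulli--Barnes polynomials
\[
f_j(t)=j!\,\beta_0\cdots\beta_j\,\Res_{\zeta=0}\frac{e^{t\zeta}}{\prod_{i=0}^j(e^{\beta_i\zeta}-1)},\qquad0\le j\le k.
\]
They are monic of degree $j$ and satisfy \eqref{eq:chain}. For $j\le N$, the substitution $y=e^{W\zeta}-1$ gives $f_j(t)=(t-W)(t-2W)\cdots(t-jW)$. For $j=N+s$, apply Lemma \ref{lem:roots} with $N+1$ in place of $N$, $\eta_h=\alpha_h/W$ and $\epsilon=1/W$. It shows that $f_j$ is real-rooted, and that its smallest root and all its gaps are at least $W-1\ge\beta_j$. So for large $N$ the $f_j$ form a chain.

Let $S=\beta_0+\dots+\beta_k$. The substitution $\zeta\mapsto-\zeta$ gives $f_k(S-t)=(-1)^kf_k(t)$. Hence the roots $\lambda_1<\dots<\lambda_k$ of $f_k$ satisfy $S-\lambda_i=\lambda_{k+1-i}$. Choose rationals $\mu_i\in(\lambda_i,\lambda_i+1)$, and put $H=I$ and $T=\diag(\mu_i)$. Then both $T$ and $(S+1)H-T$ dominate $f_k$.

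Take $q$ sufficiently divisible, line bundles $\cH$ and $\cT$ on $Y=\mathbb E^k$ of classes $qH$ and $qT$, and put $\cT'=\cH^{S+1}\otimes\cT^{-1}$. Choose sections $x_1,\dots,x_k$ of $\cH$ for which Proposition \ref{prop:interpolation} holds for both $\cT$ and $\cT'$. Choose one more section $x_0$ that vanishes nowhere on $Z$. The morphism
\[
\pi=(x_0:\dots:x_k)\colon Y\longrightarrow\mathbb P^k
\]
is finite because $\cH$ is ample. It is flat because both varieties are smooth of dimension $k$. So $E=\pi_*\cT$ is a vector bundle of rank $\rho_0=\deg\pi$. The relative dualizing sheaf of $\pi$ is $\cH^{k+1}$. Duality for finite flat morphisms therefore gives $E^\vee\cong\pi_*(\cT^{-1}\otimes\cH^{k+1})$, and hence
\[
E^\vee(D)\cong\pi_*\cT',\qquad\text{where } D=S-k=W+\sum_{i=1}^k(\beta_i-1).
\]

Pair a basis of $H^0(E)$ with a basis of $H^0(E^\vee(D))$ and set $x_0=1$. This gives a matrix $\Psi$ of polynomials of degree at most $D$ in $x_1,\dots,x_k$. Its value at any point factors through a fibre of $E$, so it has rank at most $\rho_0$.

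Let $\mathcal A=\C[x_1,\dots,x_k]/(x_1^{\beta_1},\dots,x_k^{\beta_k})$. The preimage of $\operatorname{Spec}\mathcal A$ under $\pi$ is $Z$. The restrictions of $E$ and $E^\vee(D)$ to $\operatorname{Spec}\mathcal A$ are dual free $\mathcal A$-modules of rank $\rho_0$, and by the choice of the $x_i$ the global sections surject onto both. Taking the coefficient of $\prod_{i=1}^kx_i^{\beta_i-1}$ in a product is a nondegenerate bilinear form on $\mathcal A$. It follows that the coefficient of this monomial in $\Psi$ has rank
\[
\rho_0\dim\mathcal A=\rho_0W^N\alpha_1\cdots\alpha_n.
\]

Finally, regard $\Psi$ as a polynomial in $x_1,\dots,x_N$, and let $\Phi$ be its coefficient at $(x_1\cdots x_N)^{W-1}$. This is a matrix polynomial in the remaining $n$ variables. Put $\rho=\rho_0W^N$. Property (ii) has just been proved. For fixed values of the remaining variables, $\Phi$ is one block of the matrix in Lemma \ref{lem:rank} with $e_1=\dots=e_N=W$, which gives (i). The degree of $\Phi$ is at most $D-N(W-1)=W+\sum_i(\alpha_i-1)$, which is (iii). \qed

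\section{From matrix polynomials to lattices}

Let $d\ge1$, let $z^*$ be a vertex of $C_\tau(A,b)$, and put $w_i=z_i^*+1$ for $i\in\bar\tau$. Group the indices $i$ with $g_i\ne0$ into classes $I_1,\dots,I_p$ according to the ray spanned by $g_i$. In each class $I_l$ choose an index $i_l$ for which $w_{i_l}g_{i_l}$ is longest. The $d\times p$ matrix
\[
V=(w_{i_1}g_{i_1},\dots,w_{i_p}g_{i_p})
\]
has rank $d$. If $\sigma$ is a basis of $V$, then $\gamma=\tau\cup\{i_l:l\in\sigma\}$ is a basis of $A$.

\begin{prop}\label{prop:lattice}
Let $\sigma$ and $\gamma$ be as above and let $B_1,\dots,B_p\ge0$. Denote by $\omega$ the $(p-d)$-dimensional volume of
\[
\{s_{\bar\sigma}:s\in\R^p,\ Vs=0,\ |s_l|\le B_l/2\text{ for all }l\},
\]
with $\omega=1$ if $p=d$. Then
\[
\omega\prod_{j\in\bar\gamma}w_j\le\Delta_\gamma\prod_{l=1}^p(B_l+1).
\]
\end{prop}

\begin{proof}
The lattice $L=\{u_{\bar\tau}:u\in\Z^n,\ Au=0\}$ spans the space $\{u\in\R^{\bar\tau}:\sum_iu_ig_i=0\}$. The projection $u\mapsto u_{\bar\gamma}$ is bijective on this space and maps $L$ onto a lattice of determinant $\Delta_\gamma$; see \cite[Section 2]{ACHW}. The vertex $z^*$ is the unique minimizer of a linear function over $C_\tau(A,b)$, and $x_{\bar\tau}$ determines $x$ when $Ax=b$. So there is $c\in\R^{\bar\tau}$ such that
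\begin{equation}\label{eq:vertex}
c^\top u>0\quad\text{for all nonzero }u\in L\text{ with }u_i>-w_i\text{ for all }i\in\bar\tau.
\end{equation}

\emph{A set of lattice points.} Let $a_i>0$ be the greatest common divisor of the entries of $g_i$, and put $a_i=1$ if $g_i=0$. Then $g_i/a_i$ is constant on each class. Put $J=\bar\tau\setminus\{i_1,\dots,i_p\}$ and
\[
s_l(u)=\frac1{a_{i_l}w_{i_l}}\sum_{i\in I_l}a_iu_i .
\]
The functions $u_J$ and $s$ are coordinates on $\R^{\bar\tau}$, in which the span of $L$ is given by $Vs=0$. For $R>0$, consider the subset of this span on which $u_J\in[0,R]^J$ and $|s_l|\le B_l/2$ for all $l$. Its projection to $\R^{\bar\gamma}$ has volume $R^{|J|}\omega\prod_{l\notin\sigma}w_{i_l}$. By averaging, some translate of this subset contains a finite set $X\subset L$ with
\begin{equation}\label{eq:many}
|X|\ge\frac{R^{|J|}\,\omega}{\Delta_\gamma}\prod_{l\notin\sigma}w_{i_l}.
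\end{equation}
We may assume that $\omega>0$, so that $X$ is nonempty.

\emph{A triangular matrix.} Fix a positive integer $q$ and put $\alpha_i=qa_iw_i$. Apply Theorem \ref{thm:matrix} separately to each class $I_l$ and to each single index $i\in\bar\tau$ with $g_i=0$. Take the Kronecker product of the resulting matrices and divide it by $x^{\alpha-\one}$. We obtain a Laurent polynomial $\Phi=\sum_v\Phi_vx^v$ and an integer $\rho\ge1$ such that $\Phi(x)$ has rank at most $\rho$ wherever it is defined, and $\rank\Phi_0=\rho\prod_i\alpha_i$. Moreover, $\Phi_v\ne0$ implies
\begin{equation}\label{eq:support}
v_i>-\alpha_i\quad(i\in\bar\tau),\qquad\sum_{i\in I_l}v_i\le\alpha_{i_l}+1\quad(1\le l\le p).
\end{equation}

For $u\in L$ write $\hat u=(qa_iu_i)_{i\in\bar\tau}$, and form the block matrix
\[
\mathcal M=(\Phi_{\hat u-\hat u'})_{u,u'\in X}.
\]
If a block with $u\ne u'$ is nonzero, then $c^\top u>c^\top u'$ by \eqref{eq:support} and \eqref{eq:vertex}. Ordering $X$ by the value of $c^\top u$ thus makes $\mathcal M$ block triangular, and
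\begin{equation}\label{eq:rank-lower}
\rank\mathcal M\ge|X|\,\rho\prod_{i\in\bar\tau}\alpha_i.
\end{equation}

\emph{An upper bound for the rank.} Let $\xi(v)$ be the vector with entries $v_j$ for $j\in J$ and $\sum_{i\in I_l}v_i$ for $1\le l\le p$. This is a unimodular change of coordinates. By \eqref{eq:support}, there is an integer vector $h$ with $\xi(v)\le h$ whenever $\Phi_v\ne0$, whose last $p$ entries are the numbers $\alpha_{i_l}+1$. It does not depend on $R$. The matrix
\[
F(t)=\sum_v\Phi_v\,t^{\,h-\xi(v)}
\]
is a polynomial. It has rank at most $\rho$ when no coordinate of $t$ is zero, and hence everywhere.

Let $\xi^+$ be the coordinatewise maximum of $\xi(\hat u)$ over $u\in X$. Then $\mathcal M$ is the submatrix of $(F_{v-v'})$ with rows $v=h+\xi^+-\xi(\hat u)$ and columns $v'=\xi^+-\xi(\hat u')$. As $u$ runs over $X$, the entries of $\xi(\hat u)$ stay in intervals of lengths $qa_jR$ and $B_l\alpha_{i_l}$, respectively. Lemma \ref{lem:rank} gives
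\begin{equation}\label{eq:rank-upper}
\rank\mathcal M\le\rho\prod_{j\in J}(qa_jR+h_j+1)\prod_{l=1}^p\big((B_l+1)\alpha_{i_l}+2\big).
\end{equation}

Combine \eqref{eq:many}, \eqref{eq:rank-lower} and \eqref{eq:rank-upper}, and let $R\to\infty$. Since $\bar\gamma=J\cup\{i_l:l\notin\sigma\}$, we obtain
\[
\frac{\omega}{\Delta_\gamma}\prod_{j\in\bar\gamma}w_j\le\prod_{l=1}^p\Big(B_l+1+\frac2{\alpha_{i_l}}\Big).
\]
It remains to let $q\to\infty$.
\end{proof}

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:rays}}

Choose $\sigma$ so that $|\det V_\sigma|$ is as large as possible. If $p=d$, then Proposition \ref{prop:lattice} with $B_1=\dots=B_p=0$ gives $\kappa(z^*)\le1$. This includes the second assertion of Theorem \ref{thm:one}.

If $d=1$, the only other case is $p=2$. Take $B_1=B_2=1$. By the choice of $\sigma$, the equation $Vs=0$ implies $|s_\sigma|\le|s_{\bar\sigma}|$. Hence $\omega=1$ and $\kappa(z^*)\le4$. This proves Theorem \ref{thm:one}.

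For general $p>d$, take all $B_l$ equal to $B=(p-d)/d$. By Vaaler's theorem \cite{Vaaler}, every section of $[-1/2,1/2]^p$ by a linear subspace has volume at least one. So the section of $[-B/2,B/2]^p$ by $\ker V$ has volume at least $B^{p-d}$. The projection $s\mapsto s_{\bar\sigma}$ multiplies volumes in $\ker V$ by $|\det V_\sigma|/\sqrt{\det VV^\top}$, which is at least $\binom pd^{-1/2}$ by the Cauchy--Binet formula. Therefore
\[
\kappa(z^*)\le\frac{(B+1)^p}{B^{p-d}}\binom pd^{1/2}=\frac{p^p}{d^d(p-d)^{p-d}}\binom pd^{1/2}.
\]
Both the fraction and the binomial coefficient are at most $(ep/d)^d$. This proves Theorem \ref{thm:rays}. \qed

\section{Proofs of Corollary \ref{cor:transference} and Theorem \ref{thm:knapsack}}

We pass from products to distances as in \cite[Section 3]{ACHW}. Let $\gamma$ be a basis, and suppose that $Ax^*=Az^*$, $x^*_{\bar\gamma}=0$ and $z^*_{\bar\gamma}\in\Z^{\bar\gamma}_{\ge0}$. Cramer's rule gives
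\[
\|x^*-z^*\|_\infty\le\frac{\Sigma(A)}{|\det A_\gamma|}\,\|z^*_{\bar\gamma}\|_1.
\]
For $r\ge2$ and $y_1,\dots,y_r\ge1$ we have
\[
\prod_{j=1}^r\frac{y_j+1}2\ge1+\sum_{j=1}^r\frac{y_j-1}2\ge\frac1r\sum_{j=1}^ry_j.
\]
Hence, if $r=\|z^*_{\bar\gamma}\|_0\ge2$,
\begin{equation}\label{eq:distance}
\|x^*-z^*\|_\infty\,\frac{2^r}r\le\frac{\Sigma(A)}{|\det A_\gamma|}\prod_{j\in\bar\gamma}(z_j^*+1).
\end{equation}
Corollary \ref{cor:transference} follows from \eqref{eq:distance} and Theorem \ref{thm:one}.

For Theorem \ref{thm:knapsack} we have $\tau=\emptyset$ and may take $g_i=a_i$. After changing the signs of $a$ and $b$ if necessary, we may assume that $M_+\ge M_-$. Let $M_+=a_i(z_i^*+1)$. We claim that
\begin{equation}\label{eq:signed}
\prod_{j\ne i}(z_j^*+1)\le a_i\big(1+\sqrt{M_-/M_+}\big)^2.
\end{equation}
If $M_-=0$, this is Proposition \ref{prop:lattice} with $p=1$ and $B_1=0$. Otherwise $V=(M_+,-M_-)$, and we take $\sigma=\{1\}$, $B_1=\sqrt{M_-/M_+}$ and $B_2=1/B_1$. Then $\omega=B_2$ and $(B_1+1)(B_2+1)/\omega=(1+B_1)^2$, which proves \eqref{eq:signed}.

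Multiplying \eqref{eq:signed} by $z_i^*+1$ gives the first inequality in (i). The left side of \eqref{eq:signed} is at least $2^{\|z^*\|_0-1}$. Its right side is at most $4\|a\|_\infty$, and it equals $a_i$ when $a$ is positive. This gives the rest of (i) and \eqref{eq:knapsack}. Finally, \eqref{eq:knapsack-distance} follows from \eqref{eq:knapsack} and \eqref{eq:distance}. \qed

\section{Proof of Theorem \ref{thm:lower}}

The construction uses a cyclic bidiagonal matrix. Such matrices appear in Stein's tilings by notched cubes \cite{Stein}, and to our knowledge those of odd order are the starting point of the disproof of Erd\H os's conjecture mentioned above. Here the signs are arranged so that we obtain a vertex.

Let $w\ge2$ be an integer and let $k\ge3$ be odd. Let $\Lambda\subset\Z^{k+1}$ consist of the vectors $u=(u_0,\dots,u_k)^\top$ given by
\[
u_0=wy_0,\qquad u_1=wy_0+wy_1+(w-1)y_k,\qquad u_i=wy_i-(w-1)y_{i-1}\quad(2\le i\le k)
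\]
with $y\in\Z^{k+1}$. Its determinant is $w(w^k+(w-1)^k)$. Since $k$ is odd,
\[
\chi(u):=\sum_{i=0}^k(-1)^iu_i=(2w-1)\sum_{i=1}^k(-1)^iy_i .
\]
So $\chi(\Lambda)=(2w-1)\Z$, and the lattice $L=\Lambda\cap\ker\chi$ has index
\[
\Delta=\frac{w(w^k+(w-1)^k)}{2w-1}
\]
in $\Z^{k+1}\cap\ker\chi$. Deleting any one coordinate maps $\Z^{k+1}\cap\ker\chi$ bijectively onto $\Z^k$. Hence all maximal minors of a basis matrix of $L$ equal $\pm\Delta$.

The point $z=(w-1)\one$ lies in $\ker\chi$. We claim that it is a vertex of the convex hull of $(z+L)\cap\R^{k+1}_{\ge0}$. Let $u\in L$ satisfy $z-u\ge0$. Then $y_0\le0$. Suppose that $y_0=0$ and $y_k\ge0$. The inequalities $u_i\le w-1$ give successively $y_1\le0,\dots,y_k\le0$. Thus $u=0$ is the unique lexicographic maximizer of $(y_0,y_k,y_1+\dots+y_k)$, which proves the claim.

Let $G$ be block diagonal, with $d$ copies of a basis matrix of $L$. There is a real vector $\eta$ with $G\eta=(w-1)\one$. Choose an integer $t$ such that $\eta+t\one$ is positive, and put
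\[
A=(G,I),\qquad b=G(\eta+t\one),\qquad x^*=(\eta+t\one,\,0),\qquad z^*=(t\one,\,(w-1)\one).
\]
Then $m=d(k+1)$, the vector $b$ is integral, and $\gcd(A)=1$. The point $x^*$ is a vertex of $P(A,b)$ whose support $\tau$ has size $dk=m-d$. By the claim, $z^*$ is a vertex of $C_\tau(A,b)$.

A basis $\gamma\supseteq\tau$ adds to $\tau$ exactly one column of $I$ from each block, and it has $\Delta_\gamma=\Delta^d$. Therefore
\[
\kappa(z^*)=\Big(\frac{w^k}{\Delta}\Big)^d=\Big(\frac{2-1/w}{1+(1-1/w)^k}\Big)^d.
\]
Choosing first $w$ and then $k$ large makes this exceed $2^d-\epsilon$. \qed

\end{document}
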